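# Optimal Control of the Three-Dimensional Vlasov–Maxwell System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We steer a collisionless plasma of one species, described by the relativistic Vlasov–Maxwell system on $\mathbb R^3$, by external currents. No symmetry or smallness is assumed. For a nonnegative initial density in $C_c^3$, initial fields in $H^3$, and any current in $L^1(0,T;H^3)$, we construct a unique solution on $[0,T]$, with bounds that are uniform on bounded sets of currents. The underlying momentum bound adapts the method of a recent preprint of OpenAI on the uncontrolled system and is proved in full. We then show that the control-to-state operator is Fréchet differentiable with values in $C([0,T];L^2)$. For tracking the charge density with finitely many coils of bounded amplitude, we prove existence of a minimizer and derive the adjoint equation and pointwise optimality conditions. The cost term contains no derivatives of the control and may be absent altogether.

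## 1 Introduction

### 1.1 The system

In a hot or dilute plasma the particles interact mainly through the electromagnetic field they generate. For one species with normalized physical constants, driven by an external current $U=U(t,x)$, this leads to

$$
\begin{aligned}
\partial_tf+\widehat p\cdot\partial_xf+(E+\widehat p\times B)\cdot\partial_pf&=0,\\
\partial_tE-\operatorname{curl}B&=-j_f-U,\\
\partial_tB+\operatorname{curl}E&=0,\\
(f,E,B)(0)&=(\mathring f,\mathring E,\mathring B).
\end{aligned}\tag{CVM}
$$

Here $t\in[0,T]$ with $T>0$ arbitrary, $x,p\in\mathbb R^3$, and $f\ge0$ is the phase space density. Moreover,

$$
\langle p\rangle=\sqrt{1+|p|^2},\qquad \widehat p=\frac p{\langle p\rangle},\qquad \rho_f=4\pi\int f\,dp,\qquad j_f=4\pi\int\widehat pf\,dp .
$$

The evolution equations imply

$$
\operatorname{div}B=\operatorname{div}\mathring B,\qquad \operatorname{div}E=\rho_f+\mathring\rho_{\rm ext}-\int_0^t\operatorname{div}U\,ds,
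$$

where $\mathring\rho_{\rm ext}=\operatorname{div}\mathring E-\rho_{\mathring f}$. We impose no divergence condition on the data, so a background charge is allowed. The current may overlap the plasma.

For $U=0$, global weak solutions were found by DiPerna and Lions [2]. Glassey and Strauss [6] showed that a classical solution persists while the momenta stay bounded, and Glassey and Schaeffer [4, 5] proved such a bound in lower dimensions. Large data in three dimensions were treated under cylindrical symmetry by Wang [13], and without symmetry in a preprint of OpenAI [11]. The theorem of [11] concerns $C^\infty$ data, with no external current and no background charge.

Optimal control of (CVM) was studied by Weber [15] in two dimensions. For spatially compactly supported currents in $W^{2,1}(0,T;C_b^4)$ he proved global existence and differentiability of the control-to-state operator. For coils he obtained minimizers and optimality conditions, with the $H^2$-norm of the amplitudes in the cost. He pointed out that his approach would extend to three dimensions once global existence was available there. His three-dimensional work [14], for a plasma in a container, uses weak solutions and has no control-to-state operator at its disposal. The Vlasov–Poisson system was treated by Knopf [7] and by Knopf and Weber [8]. For controllability questions see [1, 3].

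We carry out the program of [15] in three dimensions, and for controls with no regularity in time. Assume $0\le\mathring f\in C_c^3$ (one derivative more than in [15]) and $\mathring E,\mathring B\in H^3$. We prove the following.

- Every $U\in L^1(0,T;H^3)$ generates a unique solution on $[0,T]$. Its norms and momentum support are bounded uniformly on bounded sets of controls (Theorem 14).
- The control-to-state operator is Fréchet differentiable into $C([0,T];L^2)$, and its derivative is Lipschitz on bounded sets (Theorem 17).
- The coil problem with amplitudes in $[-1,1]$ has a minimizer for a plain $L^2$ cost of any weight $\beta\ge0$. Minimizers satisfy a pointwise condition given by the adjoint state (Theorems 20–22).

The main work is the momentum bound in Section 2.2. Its strategy is due to [11]. From there we take the dyadic decomposition of the retarded force, its integration by parts along source particles on selected dyadic ranges, the use of direction changes to limit encounters between particles, and the logarithmic doubling time. We use no result of [11], since the estimates are needed with a current and uniformly in it. We also organize them differently. Our bootstrap assumption splits the momentum into a part of small variation and a small remainder. This controls direction changes at once, so that one integration by parts with an explicit cutoff suffices.

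Section 2 contains the existence theory, Section 3 the control-to-state operator, and Section 4 the optimization.

### 1.2 Notation and simple computations

We write $F=(E,B)$ and $K=K[F]=E+\widehat p\times B$. Since $\operatorname{div}_pK=0$, the flow of $X'=\widehat P$, $P'=K(t,X,P)$ preserves volume. A *dyadic* number is an integer power of $2$.

On the backward light cone with vertex $(t,x)$ we use the variables $(y,p)$ and put

$$
r=|x-y|,\quad n=\frac{x-y}r,\quad s=t-r,\quad v=\widehat p,\quad q=\langle p\rangle,
$$
$$
\sigma=1-n\cdot v,\qquad \xi=\frac{n-v}\sigma,\qquad \dot v=\frac{K-(v\cdot K)v}q .
$$

In cone integrals, $f$, $F$ and $K$ are evaluated at $(s,y,p)$. We denote by $d\nu$ the measure $f(s,y,p)\,dp\,dy$ on $\{0<r<t\}$.

**Remark 1.**

i) We have $2\sigma=|n-v|^2+q^{-2}$ and $n\cdot\xi=1$. Moreover $|\dot v|\le|K|/q$, and $qn\cdot\dot v=(n-v+\sigma v)\cdot K$ gives $|n\cdot\dot v|\le3\sqrt\sigma|K|/q$.

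ii) Normalizing the vectors $(p,1)$ and $(p_*,1)$ gives $|\widehat p-\widehat p_*|\le2|p-p_*|/\langle p\rangle$.

iii) For any $c\in\mathbb R^3$, the set $\{\langle p\rangle\le2k,\ |\widehat p-c|\le\delta\}$ has volume at most $Ck^3\delta^2$. Indeed, it meets each sphere about the origin in a set of diameter at most $4k\delta$.

iv) For $\alpha_1,\alpha_2>0$,
$$
\sum_{h\text{ dyadic}}\min\{A_1h^{\alpha_1},A_2h^{-\alpha_2}\}\le C(\alpha_1,\alpha_2)\,\big(A_1^{\alpha_2}A_2^{\alpha_1}\big)^{1/(\alpha_1+\alpha_2)}.
$$
All dyadic sums of minima below are evaluated by this rule.

### 1.3 Maxwell equations

The operator $\mathcal M(E,B)=(\operatorname{curl}B,-\operatorname{curl}E)$ generates a unitary group on every $H^l(\mathbb R^3;\mathbb R^6)$. The field equations read

$$
F(t)=e^{t\mathcal M}\mathring F-\int_0^te^{(t-s)\mathcal M}\big(j_f(s)+U(s),0\big)\,ds.\tag{1}
$$

Recall that $H^3(\mathbb R^3)\hookrightarrow C_b^1$.

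### 1.4 Control space and solutions

The control space is $V=L^1(0,T;H^3(\mathbb R^3;\mathbb R^3))$. We always assume $0\le\mathring f\in C_c^3$ and $\mathring F\in H^3$, and choose $R_0\ge1$ with

$$
\operatorname{supp}\mathring f\subset\{|x|\le R_0,\ \langle p\rangle\le R_0\},\qquad \|\mathring f\|_{C_b^3}+\|\mathring F\|_{H^3}+\|U\|_V\le R_0.\tag{2}
$$

Unless stated otherwise, constants $C$ and those implicit in $\lesssim$ and $\sim$ depend only on $T$ and $R_0$.

A *solution* consists of a compactly supported $f\in C^1([0,T]\times\mathbb R^6)$ and a field $F\in C([0,T];H^3)$ that satisfy the Vlasov equation pointwise, $f(0)=\mathring f$, and (1). If also $U\in C([0,T];H^2)$, then $F$ is $C^1$ and all equations hold pointwise. A solution on $[0,t_*]$, $t_*\le T$, is *smooth* if $f\in C^\infty$ and $F,U\in C^\infty([0,t_*];H^l)$ for all $l$.

## 2 Existence results

In Sections 2.1 and 2.2, $(f,F)$ is a smooth solution on $[0,t_*]$ satisfying (2).

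### 2.1 Estimates on the fields

#### 2.1.1 Representation of the fields

The following is the formula of Glassey and Strauss [6], with the external sources absorbed in $F^0$.

**Lemma 2.** *There is $F^0$ with $\sup_t\|F^0(t)\|_{C_b^1}\le C$ such that*

$$
F(t,x)=F^0(t,x)+\int(\Xi,\,n\times\Xi)\,d\nu,\qquad \Xi=\frac{\xi}{q^2\sigma r^2}+\frac{\partial_v\xi\,\dot v}r.\tag{3}
$$

*Proof.* Let $F_{\rm int}$ solve the Maxwell equations with current $j_f$ and data $(\nabla\Delta^{-1}\rho_{\mathring f},0)$. These data are bounded in $H^3$, so (1) gives $\|F(t)-F_{\rm int}(t)\|_{H^3}\le C$.

Since $\operatorname{div}E_{\rm int}=\rho_f$ and $\operatorname{div}B_{\rm int}=0$, we have
$$
(\partial_t^2-\Delta)F_{\rm int}=(-\partial_x\rho_f-\partial_tj_f,\ \operatorname{curl}j_f).
$$
Thus, up to a free wave bounded in $H^3$, the field $F_{\rm int}$ equals
$$
\int_{r<t}\int(-\partial_xf-v\,\partial_tf,\ \partial_xf\times v)\,\frac{dp\,dy}r .
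$$
With $\widetilde f(y,p)=f(t-r,y,p)$, the Vlasov equation gives

$$
\partial_tf=-\sigma^{-1}\big(v\cdot\partial_y\widetilde f+\operatorname{div}_p(Kf)\big),\qquad \partial_xf=\partial_y\widetilde f-n\,\partial_tf.\tag{4}
$$

Insert (4) and integrate by parts, using
$$
\partial_y\frac1r=\frac n{r^2},\qquad (v\cdot\partial_y)\frac\xi r=-\frac n{r^2}+\frac\xi{q^2\sigma r^2}.
$$
This yields the integral in (3) and a boundary term $t\int_{S^2}\int c(n,p)\mathring f(x-tn,p)\,dp\,dn$ with smooth $c$. The boundary term is bounded in $C_b^1$. ∎

#### 2.1.2 Derivatives of the fields

The next argument also follows [6].

**Lemma 3.** *If $\langle p\rangle\le Q$ on $\operatorname{supp}f$, then*
$$
\|f(t)\|_{C_b^1}+\|f(t)\|_{H^3}+\|F(t)\|_{H^3}\le C(T,R_0,Q).
$$
*For $l>3$, the $H^l$-norms are bounded in terms of $l,T,R_0,Q$, the $H^l$-norms of the data, and $\|U\|_{L^1(0,T;H^l)}$.*

*Proof.* Here constants may depend on $Q$. Since $\sigma\ge1/(2Q^2)$, the integrand in (3) has the form $r^{-2}c_1(n,p)+r^{-1}c_2(n,p)F$, where $c_1,c_2$ and their derivatives are bounded. As $f\le R_0$, Gronwall's lemma gives $|F|\le C$.

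Let $\Lambda(t)=2+\sup_{s\le t}\|\partial_{x,p}f(s)\|_\infty$. Differentiate (3) in $x$ with $y-x$ fixed. The terms containing $\partial_xF$ are at most $C\int_0^t\|\partial_xF\|_\infty ds$. In the terms containing $\partial_xf$, the region $r\le1/\Lambda(t)$ contributes at most $C$.

On the remaining region we use (4) and integrate by parts. The boundary terms and the $p$-derivatives contribute at most $C$. The $y$-derivatives of the kernels are $O(r^{-3})$ and contribute at most $C\ln\Lambda(t)$. The $y$-derivatives of $F(t-r,y)$ are controlled by $|\partial_tF|\le C(1+|\partial_xF|+|U|)$. Hence
$$
\|\partial_xF(t)\|_\infty\le C\ln\Lambda(t)+C\int_0^t\|\partial_xF\|_\infty\,ds.
$$
Differentiating the characteristics gives $\ln\Lambda(t)\le C+C\int_0^t\|\partial_xF\|_\infty ds$. By Gronwall's lemma, $\partial_xF$ and $\Lambda$ are bounded.

Finally, cut off the vector field $(\widehat p,K)$ outside a neighborhood of $\operatorname{supp}f$. Moser's commutator estimate gives

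$$
\frac d{dt}\|f\|_{H^l}\le C_l\Big((1+\|F\|_{C_b^1})\|f\|_{H^l}+\|F\|_{H^l}\|\partial_pf\|_\infty\Big).\tag{5}
$$

Combine this with (1), the bound $\|j_f\|_{H^l}\le C\|f\|_{H^l}$, and Gronwall's lemma. ∎

### 2.2 A-priori bounds on the momentum support

#### 2.2.1 Energy estimates

**Lemma 4.** *For all times $t$ and all vertices $(t,x)$,*

i) $\displaystyle\int|F(t)|^2dx+\iint\langle p\rangle f(t)\,dp\,dx\le C$,

ii) $\displaystyle\int_{r<t}|E+n\times B|^2\,dy+\int q\sigma\,d\nu\le C$.

*Proof.* The energy density $e=\frac12|F|^2+4\pi\int\langle p\rangle f\,dp$ and the flux $\Pi=E\times B+4\pi\int pf\,dp$ satisfy $\partial_te+\operatorname{div}\Pi=-E\cdot U$. Therefore $\frac d{dt}\int e\le(2\int e)^{1/2}\|U\|_{L^2}$. This gives i), and also $\|E\cdot U\|_{L^1_{t,x}}\le C$.

Now integrate the energy law over the solid cone. The flux through its mantle has density
$$
e-n\cdot\Pi=\tfrac12|E+n\times B|^2+\tfrac12(n\cdot B)^2+4\pi\int q\sigma f\,dp,
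$$
which proves ii). ∎

As in Luk and Strain [10], part ii) is used together with

$$
|K|\le|E+n\times B|+\sqrt{2\sigma}\,|B|.\tag{6}
$$

#### 2.2.2 The bootstrap assumption

A *particle* is a characteristic $(X,P)$ starting in $\operatorname{supp}\mathring f$, and $\langle P\rangle$ is its *energy*. We give the set of particles the measure $\mu=\mathring f\,dx\,dp$. Let $M=2^L$, $L\in\mathbb N$, bound all particle energies on $[0,t_*]$. For $0\le\eta\le1$ and dyadic $1\le w\le M$ put
$$
I_w=\frac{\eta\,w^2}{M(M+Lw)}.
$$

**Condition 5.** We say that $H(\eta,\delta)$ holds if the following is true. Let $w\in[M^{1/2},M]$ be dyadic, let $J\subset[0,t_*]$ be a compact interval with $|J|\le I_w$, and let $(X,P)$ be a particle whose energy lies in $[w,2w]$ at some time in $J$. Then $P=W+R$ on $J$, where $W$ is continuous and
$$
\operatorname{Var}_JW\le\delta w,\qquad |R|\le w^{12/25}.
$$

Below, $M$ is always taken larger than a threshold depending only on $T$ and $R_0$.

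**Lemma 6.** *Assume $H(\eta,\frac14)$, and let $w,J,P$ be as in Condition 5. Then $w/2\le\langle P\rangle\le3w$ on $J$. If $w^{-1/2}\le\psi\le2$, then $J$ splits into at most $C/\psi$ intervals on each of which $\widehat P$ oscillates by at most $\psi/8$.*

*Proof.* The oscillation of $P$ is at most $w/4+2w^{12/25}\le w/2$. Split $J$ so that $W$ has variation at most $\psi w/64$ on each piece. By Remark 1 ii), $\widehat P$ oscillates there by at most $\psi/16+8w^{-13/25}\le\psi/8$. ∎

**Proposition 7.** *There are $\eta_0\in(0,1]$ and $M_0$, depending only on $T$ and $R_0$, such that $H(\eta,\frac14)$ implies $H(\eta,\frac18)$ whenever $0<\eta\le\eta_0$ and $M\ge M_0$.*

Until this is proved we assume $H(\eta,\frac14)$. We fix $w$, $J$ and a particle $(X,P)$ as in Condition 5, and call this particle the *receiver*. Put
$$
I=I_w,\qquad \lambda_k=1+I/I_k,\qquad Z=w^{9/20},\qquad \varepsilon=\sqrt\eta+L^4w^{-1/68}.
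$$
Since $w\ge M^{1/2}$, the number $\varepsilon$ is small if $\eta$ is small and $M$ is large. For dyadic $1\le k\le M$,

$$
I\le\frac{\eta w^2}{M^2},\qquad \lambda_k\le\frac{2M^2}{k^2},\qquad \sum_kk\sqrt{I\lambda_k}\lesssim\sqrt\eta\,w.\tag{7}
$$

The second bound follows from $I/I_k\le\max\{1,w^2/k^2\}$. The sum is at most
$$
2M\sqrt I+\frac I{\sqrt\eta}\sum_k\sqrt{M(M+Lk)}\lesssim\sqrt\eta\,w+\frac{IML}{\sqrt\eta}\le2\sqrt\eta\,w.
$$

#### 2.2.3 The force on the receiver

For $t\in J$ we use the cone with vertex $(t,X(t))$ and write $\nu_t$ for its measure. Put
$$
a=\widehat P(t),\qquad D=1-n\cdot a,\qquad \ell=1-a\cdot v,
$$
$$
\Gamma=\xi+\frac{a\cdot\xi}D\,n=-\frac v\sigma+\frac{\ell\,n}{\sigma D}.
$$
Since $\Xi+a\times(n\times\Xi)=D\,\Xi+(a\cdot\Xi)n$, Lemma 2 gives

$$
P'=K[F^0]+\int\mathcal K\,d\nu_t,\qquad \mathcal K=D\Big(\frac\Gamma{q^2\sigma r^2}+\frac{\partial_v\Gamma\,\dot v}r\Big).\tag{8}
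$$

We need two changes of variables. The first goes back to Pallard [12]. For fixed $y$, the map $t\mapsto t-|X(t)-y|$ has derivative $D>0$. Hence, for $g\ge0$ and $h>0$,

$$
\int_J\int_{r<\min\{t,2h\}}D\,g(s,y)\,dy\,dt\le(I+2h)\sup_s\|g(s)\|_{L^1}.\tag{9}
$$

For the second (see [9, 11]), send $(y,p)$ to the initial point of the characteristic through $(s,y,p)$. This map is injective because particles are slower than light. The flow preserves volume and $\partial_ys=n$, so its Jacobian is $\det(\mathrm{Id}-(v,K)\otimes(n,0))=\sigma$. Thus

$$
\sigma\,d\nu_t=d\mu\quad\text{on the set of particles that cross the cone}.\tag{10}
$$

We call these particles *sources* and denote their positions by $Y$. The particles with $Y(t)=X(t)$ for some $t$ lie in a $C^1$ image of a four-dimensional set. They form a null set, which we discard.

For a fixed source, the retarded time $s$ solves $t-s=|X(t)-Y(s)|$. All cone quantities then become smooth functions of $t$, and a prime denotes their $t$-derivative. We have

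$$
s'=D/\sigma,\qquad r'=1-s',\qquad (rn)'=a-s'v,\qquad v'=s'\dot v.\tag{11}
$$

The following identity expresses the cancellation found in [11].

**Lemma 8.** *Along every source,*
$$
\frac{\mathcal K}\sigma=\Big(\frac\Gamma r\Big)'-\frac{\partial_a\Gamma\,a'}r-\frac{\ell}{r^2\sigma D}\Big(a-\frac n{\langle P\rangle^2D}\Big).
$$

*Proof.* Write
$$
\frac\Gamma r=-\frac v{r\sigma}+\frac{\ell\,rn}{(r\sigma)(rD)}.
$$
First differentiate with $a$ and $v$ frozen. By (11), the derivatives of $r\sigma$ and $rD$ are then $\ell-s'q^{-2}$ and $\langle P\rangle^{-2}-\ell s'$. We obtain
$$
\frac1{r^2}\Big[\frac{(\ell-s'q^{-2})v}{\sigma^2}+\frac{\ell(a-s'v)}{\sigma D}-\frac{\ell(\ell-s'q^{-2})n}{\sigma^2D}-\frac{\ell(\langle P\rangle^{-2}-\ell s')n}{\sigma D^2}\Big].
$$
As $s'=D/\sigma$, the terms with $\ell v$ cancel, and so do those with $\ell^2n$. What remains is
$$
\frac{s'\Gamma}{q^2\sigma r^2}+\frac\ell{r^2\sigma D}\Big(a-\frac n{\langle P\rangle^2D}\Big).
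$$
The dependence on $v$ and $a$ adds $(s'\partial_v\Gamma\,\dot v+\partial_a\Gamma\,a')/r$. Comparison with (8) gives the claim. ∎

#### 2.2.4 Dyadic decomposition

Consider the unit vectors $\widetilde n=(n,0)$, $\widetilde v=(v,1/q)$ and $\widetilde a=(a,1/\langle P\rangle)$ in $\mathbb R^4$. They satisfy $|\widetilde n-\widetilde v|^2=2\sigma$ and $|\widetilde n-\widetilde a|^2=2D$. For dyadic $k,h,\theta,\phi,\psi$, the *bin* $b=(k,h,\theta,\phi,\psi)$ is the set of $(t,y,p)$ with $t\in J$, $r<t$, and
$$
\frac qk,\quad \frac rh,\quad \frac{|\widetilde n-\widetilde v|}\theta,\quad \frac{|\widetilde n-\widetilde a|}\phi,\quad \frac{|\widetilde a-\widetilde v|}\psi\ \in[1,2).
$$
The bins partition the domain of integration up to a null set. We only count bins that meet the support of $f$. For these,
$$
1\le k\le M,\qquad h\le T,\qquad \tfrac1{4k}\le\theta\le2,\qquad \tfrac1{2M}\le\phi\le2,\qquad\psi\le2 .
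$$
Put $\Theta=\max\{\theta,\phi\}$ and $\gamma=\psi/\Theta$. The triangle inequality gives $\gamma\le4$ and $\Theta\lesssim\max\{\theta,\psi\}$. The latter means $\min\{\theta,\psi\}\lesssim\gamma\theta$.

Let $\kappa=2^{-9}R_0^{-2}$. We call a bin

- *narrow* if $\theta\le\phi/8$, in which case $\Theta=\phi$ and $\gamma\sim1$;
- *wide* if $\theta\ge\sqrt\kappa\,\phi/2$, in which case $\Theta\sim\theta$;
- *far* if it is narrow and $(k\theta)^3h^2\ge2^{-7}Z$.

Every bin is narrow or wide, possibly both. Independently, a bin is *exceptional* if $h\le I$ and at least one of

$$
k<M^{1/2},\qquad \psi<k^{-1/2},\qquad \psi<w^{-1/2}\tag{12}
$$

holds. Otherwise it is *regular*. Finally, let
$$
\rho_b(t,y)=\int1_bf\,dp,\qquad m_b(t)=\int\rho_b\,dy,\qquad \mathcal N_b=\int_Jm_b\,dt .
$$

**Lemma 9.**

i) $\rho_b\lesssim k^3\gamma^2\theta^2$ *and* $m_b\lesssim h^3k^3\gamma^2\theta^2\phi^2$.

ii) $m_b\lesssim\dfrac1{k\theta^2}$ *and* $\mathcal N_b\lesssim\dfrac{I+h}{k\Theta^2}$.

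iii) *For regular bins,* $\mathcal N_b\lesssim\dfrac{h\lambda_k}{k\gamma^2\Theta^3}$.

*Proof.* In the bin, $|v-n|\le2\theta$ and $|v-a|\le2\psi$, so Remark 1 iii) bounds $\rho_b$. Also $r\le2h$ and $|n-a|\le2\phi$, so $y$ lies in a set of volume $\lesssim h^3\phi^2$. This proves i).

The first bound in ii) is Lemma 4 ii). Formula (9) with $g=\int qf\,dp$ gives $\mathcal N_b\lesssim(I+h)/(k\phi^2)$. The two together give the second bound.

If $h>I$, then iii) follows from ii). So let $h\le I$ and suppose that all conditions in (12) fail. By (10) and (11),

$$
\mathcal N_b=\iint1_b\frac{dt}\sigma\,d\mu=\iint1_b\frac{ds}D\,d\mu\lesssim\frac1{\Theta^2}\int\Big(\int1_b\,dt+\int1_b\,ds\Big)d\mu.\tag{13}
$$

The source times lie in $[\min J-2h,\max J]\cap[0,t_*]$. Divide this interval into $\lesssim\lambda_k$ *slots* of length at most $I_k$, with $\min J$ as a division point. Consider a source that is in the bin at some source time in a given slot. By Lemma 6 its energy is at least $k/2$ throughout the slot. By Lemma 4 i), such sources have total measure $\lesssim1/k$.

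Fix one of them. By Lemma 6 we can divide the slot into $\lesssim1/\psi$ *cells* on which $Y'$ oscillates by at most $\psi/8$. If the slot lies in $J$, we arrange the same for $X'$. Consider the pairs $(s,t)$ in the bin with $s$ in a given cell.

If $t$ is at or beyond the right endpoint of the cell, then both $s$ and $t$ lie within $2h$ of that endpoint.

Otherwise $[s,t]$ lies in the cell, and the cell lies in $J$. Then
$$
|X(t)-Y(t)|=\Big|\int_s^t(n-Y'(\tau))\,d\tau\Big|\le2h(2\theta+\psi/8)\lesssim h\Theta .
$$
For one such pair we have $|X'(t)-Y'(s)|\ge\psi-\max\{2/w,1/k\}\ge3\psi/4$, because (12) fails and $M$ is large. Hence a fixed component of $X-Y$ increases at rate at least $\psi/2$ on the whole cell. All these times $t$ therefore lie in one interval of length $\lesssim h\Theta/\psi=h/\gamma$, and the times $s$ lie within $2h$ of it.

Each cell thus contributes $\lesssim h/\gamma$ to the inner integrals in (13). We conclude that
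$$
\mathcal N_b\lesssim\frac1{\Theta^2}\cdot\frac{\lambda_k}k\cdot\frac1\psi\cdot\frac h\gamma,
$$
which is iii). ∎

#### 2.2.5 Estimates on the force

In a bin we have $|\xi|\lesssim1/\theta$ and $a\cdot\xi=1+(a-n)\cdot\xi$. By Remark 1 i), the vector $\partial_v\xi\,\dot v=(\xi\,n\cdot\dot v-\dot v)/\sigma$ is orthogonal to $n$ and has size $\lesssim|K|/(k\theta^2)$. Its product with $a$ therefore gains a factor $\phi$. Hence

$$
|a\cdot\xi|+D|\Gamma|\lesssim\frac\Theta\theta,\qquad |\mathcal K|\lesssim\frac1{(k\theta)^2}\,\frac\Theta{\theta h^2}+\frac{\phi|K|}{k\theta^2h}.\tag{14}
$$

Accordingly we define
$$
\mathcal T_b=\frac\Theta{\theta h^2}\,\mathcal N_b,\qquad \mathcal S_b=\frac\phi{k\theta^2h}\int_J\int1_b|K|\,d\nu_t\,dt .
$$
For narrow bins we also define the weight
$$
\omega_b=(k\theta)^{-2}+\theta/\phi+1_{\{2^{-7}Z\le(k\theta)^3h^2\le8Z\}}.
$$

**Lemma 10.** $\displaystyle\sum_{b\text{ wide}}(k\theta)^{-2}\mathcal T_b+\sum_{b\text{ narrow}}\omega_b\mathcal T_b\lesssim\varepsilon w$.

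*Proof. Wide bins.* Lemma 9 i) and ii) give
$$
\sum_h(k\theta)^{-2}\mathcal T_b\lesssim I\sum_h\min\Big\{hk\gamma^2\phi^2,\frac1{k^3\theta^4h^2}\Big\}\lesssim Ik^{-1/3}\Big(\frac{\gamma\phi}\theta\Big)^{4/3}.
$$
The sums over $\psi$ and $\phi$ are geometric, and $\theta$ takes $\lesssim1+\ln k$ values. The total is $\lesssim I\le1$.

*Regular narrow bins.* Lemma 9 i) and iii) give
$$
\mathcal T_b\lesssim\min\Big\{Ik^3\phi^3\,h\theta,\ \frac{\lambda_k}{k\phi^2\,h\theta}\Big\}.
$$
For fixed $k,\phi,\psi$ and fixed product $h\theta$, the sum of $\omega_b$ over $\theta$ is bounded. Summation over $h\theta$ then gives $\lesssim k\sqrt{I\lambda_k\phi}$. Since $\psi\sim\phi$, the total is $\lesssim\sqrt\eta\,w$ by (7).

*Exceptional narrow bins.* Here $h\le I$ and $\omega_b\lesssim1$. Lemma 9 i) and ii) give
$$
\sum_{\theta,h}\mathcal T_b\lesssim I\sum_{\theta\le\phi}\sum_h\min\Big\{hk^3\phi^3\theta,\frac1{k\theta\phi h^2}\Big\}\lesssim Ik^{5/3}\phi^2 .
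$$
The three cases in (12) contribute $\lesssim I(M^{5/6}+M^{2/3}+M^{5/3}/w)\lesssim wM^{-1/6}$. ∎

**Lemma 11.** $\displaystyle\sum_{b\text{ wide or far}}\mathcal S_b\lesssim\varepsilon w$ *and* $\displaystyle\sum_b\mathcal S_b\lesssim w^{3/2}$.

*Proof.* Use (6) and the Cauchy–Schwarz inequality in $(t,y)$. Lemma 4 ii), formula (9) with $g=|B|^2$, and the bound on $\rho_b$ give
$$
\mathcal S_b\lesssim\frac\phi{k\theta^2h}\Big(\sqrt I+\frac\theta\phi\sqrt{I+h}\Big)\sqrt{k^3\gamma^2\theta^2\mathcal N_b}\lesssim\mathcal S_b^*+\gamma\sqrt{\frac{k\mathcal N_b}h},
$$
where $\mathcal S_b^*=\dfrac{\gamma\Theta}{\theta h}\sqrt{kI\mathcal N_b}$. The two bounds on $m_b$ show that
$$
\sum_h\gamma\sqrt{\frac{k\mathcal N_b}h}\lesssim\gamma\sqrt I\sum_h\min\Big\{hk^2\theta\phi,\frac1{\theta\sqrt h}\Big\}\lesssim\gamma\sqrt I\,k\,\phi^{1/3}(k\theta)^{-1/3}.
$$
Over all bins this sums to $\lesssim M\sqrt I\le\sqrt\eta\,w$.

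It remains to treat $\mathcal S_b^*$. By the three parts of Lemma 9, it is bounded by a constant times each of
$$
A_1=I\gamma^2\Theta\phi k^2\sqrt h,\qquad A_2=\frac{\gamma\sqrt{I(I+h)}}{\theta h},\qquad A_3=\frac{\sqrt{I\lambda_k}}{\theta\sqrt{\Theta h}},
$$
the last one only for regular bins.

*Exceptional bins.* Summing $\min\{A_1,A_2\}$ over $h\le I$ gives
$$
\lesssim I\gamma^{5/3}(\Theta\phi)^{2/3}k^{4/3}\theta^{-1/3}.
$$
For wide bins this is $\lesssim Ik^{4/3}\psi\,(\psi\phi/\theta^2)^{2/3}$. The last factor has a bounded sum over $\phi\lesssim\theta$ and $\theta\gtrsim\psi$. By (12), the total is
$$
\lesssim I\big(M^{2/3}+M^{5/6}+M^{4/3}w^{-1/2}\big)\lesssim wM^{-1/6}.
$$
For narrow bins the expression is $\lesssim Ik^{5/3}\phi^{4/3}(k\theta)^{-1/3}$, and the total is
$$
\lesssim I\big(M^{5/6}+M+M^{5/3}w^{-2/3}\big)\lesssim w .
$$
Far bins satisfy $k\theta\gtrsim Z^{1/3}$, since $h\le T$. Their total is therefore $\lesssim wZ^{-1/9}\le\varepsilon w$.

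*Regular bins.* Summing $\min\{A_1,A_3\}$ over $h$ gives
$$
\lesssim\gamma\,kI^{3/4}\lambda_k^{1/4}\Theta^{1/4}(\phi/\theta)^{1/2}.
$$
By (7), the wide bins contribute $\lesssim\sum_kkI^{3/4}\lambda_k^{1/4}\lesssim\sqrt\eta\,w$. Since $\theta\gtrsim1/k$, the narrow bins contribute
$$
\lesssim\sum_kk^{3/2}I^{3/4}\lambda_k^{1/4}\lesssim M^{3/2}I^{3/4}\le w^{3/2}.
$$
This proves the second assertion.

*Regular far bins.* Here $h\gtrsim M^{-3/2}$ and $\psi\sim\phi$, so there are $\lesssim L^4$ such bins. It suffices to bound each by $Cw^{1-1/68}$. If $h>I$, then $\theta^{-1}\lesssim kh^{2/3}Z^{-1/3}$ gives
$$
A_2\lesssim\sqrt I\,kh^{1/6}Z^{-1/3}\lesssim wZ^{-1/3}.
$$
If $h\le I$, then (7) gives
$$
(\mathcal S_b^*)^{17}\lesssim A_1^2A_2^7A_3^8\lesssim\frac{I^{13}k^4\lambda_k^4}{(\theta^3h^2)^5}\lesssim\frac{I^{13}k^{19}\lambda_k^4}{Z^5}\lesssim\frac{w^{26}}{M^7Z^5}\le w^{17-1/4}.
$$
This completes the proof. ∎

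#### 2.2.6 Closing the bootstrap

*Proof of Proposition 7.* By (8), (14) and Lemmas 10 and 11,

$$
\int_J|P'|\,dt\lesssim w^{3/2}.\tag{15}
$$

Choose a smooth $\zeta\colon[0,\infty)\to[0,1]$ with $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. Define
$$
\chi=\zeta\Big(\frac\sigma{\kappa D}\Big)\,\zeta\Big(\frac{q^3\sigma^{3/2}r^2}Z\Big),\qquad R(t)=\int\chi\,\frac{\sigma\Gamma}r\,d\nu_t,\qquad W=P-R .
$$
Let $\mathfrak B$ be the set of narrow bins with $(k\theta)^3h^2\le8Z$. Both $\chi$ and $\chi'$ vanish outside these bins. Both $1-\chi$ and $\chi'$ vanish outside the wide and the far bins. In particular, $\omega_b\gtrsim1$ wherever $\chi'\ne0$.

By Lemma 9 i), summing first over $h$,

$$
\sum_{b\in\mathfrak B}\frac{\theta\,m_b(t)}{\phi^2h}\lesssim\sum_{b\in\mathfrak B}(k\theta)^3h^2\lesssim L^3Z.\tag{16}
$$

In narrow bins, (14) gives $\sigma|\Gamma|/r\lesssim\theta/(\phi h)$. Thus $|R|\le CL^3Z\le w^{12/25}$ for large $M$.

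By (10), $R=\int\chi\Gamma/r\,d\mu$. As $t$ increases, a source can enter the domain of integration only with $s=0$, and it never leaves. At $s=0$ we have $\sigma\ge1/(2R_0^2)>2\kappa D$, so $\chi$ vanishes nearby. Hence $\chi\Gamma/r$, extended by zero, is $C^1$ in $t$ for almost every particle. For our fixed smooth solution its derivative is $O(r^{-2})$, which is integrable. By Fubini's theorem and Lemma 8, $W$ is absolutely continuous and

$$
W'=K[F^0]+\int\Big[(1-\chi)\mathcal K-\frac{\chi\ell}{r^2D}\Big(a-\frac n{\langle P\rangle^2D}\Big)-\frac{\chi\sigma\,\partial_a\Gamma\,a'}r-\chi'\,\frac{\sigma\Gamma}r\Big]d\nu_t.\tag{17}
$$

We estimate the $L^1(J)$-norm of each term. That of $K[F^0]$ is at most $C$. The first term in the bracket contributes $\lesssim\varepsilon w$ by (14) and Lemmas 10 and 11. The other three terms live in narrow bins.

For the second term, $\ell=D+\sigma\,a\cdot\xi\lesssim\phi^2$ and $\langle P\rangle^{-2}\le2D$. So this term is $O(h^{-2})$ and contributes $\lesssim\sum_{b\text{ narrow}}(\theta/\phi)\mathcal T_b\lesssim\varepsilon w$.

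For the third term, Remark 1 i) applied to the receiver gives $|a'|\lesssim|P'|/w$ and $|n\cdot a'|\lesssim\phi|P'|/w$. Hence

$$
\frac{\sigma|\partial_a\Gamma\,a'|}r=\frac\sigma r\Big|\frac{a'\cdot\xi}D+\frac{(a\cdot\xi)(n\cdot a')}{D^2}\Big|\lesssim\frac{\theta|P'|}{w\phi^2h}.\tag{18}
$$

By (15) and (16), this contributes $\lesssim L^3Zw^{1/2}=L^3w^{19/20}\le\varepsilon w$.

For the fourth term, note that $s'\sim\phi^2/\theta^2\ge1$. The vector $rn'$ is the projection of $a-s'v$ onto $n^\perp$, so $|n'|\lesssim(\phi+\theta s')/h\lesssim\theta s'/h$. Using $n'\cdot n=0$, we find
$$
\frac{|r'|}r+\frac{|q'|}q+\frac{|\sigma'|}\sigma\lesssim s'\Big(\frac1h+\frac{|K|}{k\theta}\Big),\qquad \frac{|D'|}D\lesssim\frac{s'}h+\frac{|P'|}{w\phi}.
$$
These logarithmic derivatives control $\chi'$. Therefore
$$
|\chi'|\,\frac{\sigma|\Gamma|}r\lesssim\frac\phi{\theta h^2}+\frac{\phi|K|}{k\theta^2h}+\frac{\theta|P'|}{w\phi^2h}.
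$$
The first summand gives $\mathcal T_b$ on bins with $\omega_b\gtrsim1$. The second gives $\mathcal S_b$ on wide or far bins. The third is the right-hand side of (18). Each contributes $\lesssim\varepsilon w$.

Altogether $\operatorname{Var}_JW\le C(\sqrt\eta+L^4M^{-1/136})w$. This is at most $w/8$ for small $\eta$ and large $M$. ∎

**Theorem 12.** *There is $Q=Q(T,R_0)$ such that $\langle p\rangle\le Q$ on the support of every smooth solution on $[0,t_*]\subset[0,T]$ satisfying (2).*

*Proof.* Let $M\ge M_0$ be a dyadic bound for the energies. We first show that $H(\eta_0,\frac18)$ holds. The condition $H(0,\frac18)$ is trivial. Choose $\eta_*>0$, depending on the solution, with $\eta_*\sup|K|\le\frac18$.

Assume $H(\eta,\frac18)$ and let $\eta'=\min\{\eta+\eta_*,\eta_0\}$. Passing from $\eta$ to $\eta'$ lengthens the admissible intervals by at most $\eta_*$. If we extend $R$ by constants to the added parts, the variation of $W$ grows by at most $\frac18$. So $H(\eta',\frac14)$ holds, and Proposition 7 gives $H(\eta',\frac18)$. After finitely many steps we reach $\eta_0$.

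For $2^i>\max\{M_0,R_0\}$, let $t_i$ be the first time at which the largest particle energy equals $2^i$. Suppose that $t_{i+2}$ exists. Apply the above on $[0,t_{i+2}]$ with $M=w=2^{i+2}$, so that $I_w=\eta_0/(i+3)$. If $t_{i+2}-t_i\le I_w$, then by Lemma 6 a particle reaching the energy $2^{i+2}$ at $t_{i+2}$ had energy at least $2^{i+1}$ at $t_i$. This is impossible. Hence
$$
t_{i+2}-t_i>\frac{\eta_0}{i+3}.
$$
The harmonic series diverges and $t_i\le T$, so $i$ is bounded in terms of $T$ and $R_0$. ∎

### 2.3 Existence and uniqueness

For two solutions, let $\Delta f=\overline f-f$, $\Delta F=\overline F-F$, and so on. Then

$$
\partial_t\Delta f+\widehat p\cdot\partial_x\Delta f+K[F]\cdot\partial_p\Delta f=-K[\Delta F]\cdot\partial_p\overline f.\tag{19}
$$

**Lemma 13.** *Let both sets of data satisfy (2). Put $\Omega=\{|x|\le R_0+T\}$ and*
$$
G(t)=e^{t\mathcal M}\Delta\mathring F-\int_0^te^{(t-s)\mathcal M}(\Delta U,0)\,ds.
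$$
*Then*
$$
\sup_t\big(\|\Delta f\|_{L^2}+\|\Delta F-G\|_{L^2}\big)\le C\Big(\|\Delta\mathring f\|_{L^2}+\sup_t\|G\|_{L^2(\Omega)}\Big),
$$
*where $C$ depends only on $T$, the two momentum supports, and $\|\partial_p\overline f\|_\infty$.*

*Proof.* By (19), $\|\Delta f(t)\|_{L^2}\le\|\Delta\mathring f\|_{L^2}+C\int_0^t\|\Delta F\|_{L^2(\Omega)}ds$. By (1), $\|(\Delta F-G)(t)\|_{L^2}\le C\int_0^t\|\Delta f\|_{L^2}ds$. Apply Gronwall's lemma. ∎

**Theorem 14.** *Let $T>0$, $0\le\mathring f\in C_c^3(\mathbb R^6)$, $\mathring F\in H^3$, and $U\in L^1(0,T;H^3)$. Then (CVM) has exactly one solution on $[0,T]$ in the sense of Section 1.4. If (2) holds, there are $Q$ and $C$, depending only on $T$ and $R_0$, such that*

i) *$f$ vanishes for $|p|\ge Q$ and for $|x|\ge R_0+T$,*

ii) *$\|f(t)\|_{C_b^1}+\|f(t)\|_{H^3}+\|F(t)\|_{H^3}\le C$ for $0\le t\le T$.*

*Proof.* Uniqueness follows from Lemma 13.

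First let the data and $U$ be smooth, with derivatives of all orders in $L^2$. We use the usual iteration: solve the Vlasov equation with the previous field, then define the next field by (1). By (5) with $l=5$ and Sobolev's embedding, the iterates and their supports stay bounded for a short time. The estimates in the proof of Lemma 13 show that they converge in $L^2$, and (5) propagates higher regularity. The existence time depends only on $U$, the $H^5$-norms of the data, and the support of $\mathring f$. Theorem 12 and Lemma 3 bound these norms and the support along the solution. It therefore extends to $[0,T]$ and satisfies i) and ii).

In general, approximate $(\mathring f,\mathring F,U)$ in $C_b^3\times H^3\times V$ by smooth triples with $\mathring f_i\ge0$ that satisfy (2) with $R_0+1$. By Lemma 13, the solutions converge in $C([0,T];L^2)$ to some $(f,F)$. The limit inherits the bounds and satisfies (1). Since $j_f+U\in L^1(0,T;H^3)$, formula (1) gives $F\in C([0,T];H^3)$, so the flow of $F$ is $C^1$. By interpolation $F_i\to F$ uniformly, and hence the flows converge. Thus $f$ is $\mathring f$ transported by the flow of $F$, and it is a $C^1$ solution of the Vlasov equation. The spatial support bound follows from $|\widehat p|<1$. ∎

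## 3 The control-to-state operator

We now fix the initial data. With $\mathcal H=L^2(\mathbb R^6)\times L^2(\mathbb R^3;\mathbb R^6)$, Theorem 14 defines
$$
S\colon V\to C([0,T];\mathcal H),\qquad U\mapsto(f,F).
$$
All constants in this section are uniform on bounded subsets of $V$. On such a set we fix a common $Q$ and let $\alpha$ be the indicator function of $\{|p|\le Q\}$.

### 3.1 Lipschitz continuity

**Lemma 15.** $\displaystyle\sup_t\|S(\overline U)(t)-S(U)(t)\|_{H^2}\le C\|\overline U-U\|_{L^1(0,T;H^2)}$.

*Proof.* By the approximation above we may assume that both solutions are smooth. Apply derivatives of order at most two to (19). The first derivatives of $K[F]$ are bounded. For its second derivatives we use $H^1(\mathbb R^3)\hookrightarrow L^4$ at fixed $p$:
$$
\|\partial^2K[F]\cdot\partial_p\Delta f\|_{L^2}\le C\|F\|_{H^3}\|\Delta f\|_{H^2}.
$$
In the same way, and using $H^2(\mathbb R^3)\hookrightarrow L^\infty$,
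$$
\|K[\Delta F]\cdot\partial_p\overline f\|_{H^2}\le C\|\Delta F\|_{H^2}\|\overline f\|_{H^3}.
$$
By Theorem 14 ii), $\frac d{dt}\|\Delta f\|_{H^2}\le C(\|\Delta f\|_{H^2}+\|\Delta F\|_{H^2})$. Formula (1) and Gronwall's lemma finish the proof. ∎

### 3.2 The linearized system

Let $(f,F)=S(U)$. Let $\mathcal P(t,s)$ act on the first component of $\mathcal H$ by transport along the flow of $F$ from time $s$ to time $t$, and on the second by $e^{(t-s)\mathcal M}$. These operators are unitary and strongly continuous, and $\mathcal P(t,s)^*=\mathcal P(s,t)$. The operators
$$
\mathcal B(t)(\delta f,\delta E,\delta B)=\big(-K[\delta F]\cdot\partial_pf(t),\ -j_{\alpha\delta f},\ 0\big)
$$
are uniformly bounded on $\mathcal H$ and continuous in $t$.

**Lemma 16.** *For every $A\in L^1(0,T;\mathcal H)$, the equation*

$$
y(t)=\int_0^t\mathcal P(t,s)\big(\mathcal B(s)y(s)+A(s)\big)\,ds\tag{20}
$$

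*has a unique solution $y\in C([0,T];\mathcal H)$, and $\sup_t\|y\|_{\mathcal H}\le C\|A\|_{L^1(0,T;\mathcal H)}$.*

*Proof.* The $m$-th power of the integral operator acting on $y$ has norm at most $(CT)^m/m!$. Hence its Neumann series converges. ∎

For $A=(0,-\delta U,0)$, the function $\delta f(t)$ is supported in $\operatorname{supp}f(t)$, because its source is and this set is transported by the flow. So $\alpha$ plays no role, and (20) is the mild form of

$$
\begin{aligned}
\partial_t\delta f+\widehat p\cdot\partial_x\delta f+K[F]\cdot\partial_p\delta f&=-K[\delta F]\cdot\partial_pf,\\
\partial_t\delta E-\operatorname{curl}\delta B&=-j_{\delta f}-\delta U,\\
\partial_t\delta B+\operatorname{curl}\delta E&=0,\\
(\delta f,\delta F)(0)&=0.
\end{aligned}\tag{LVM}
$$

### 3.3 Differentiability

**Theorem 17.** *The maps $S\colon V\to C([0,T];\mathcal H)$ and $V\ni U\mapsto\rho_f\in C([0,T];L^1\cap L^2)$ are Fréchet differentiable. Their derivatives are Lipschitz on bounded sets. They are given by the mild solution $(\delta f,\delta F)$ of (LVM) and by $\rho_{\delta f}$, respectively.*

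*Proof.* Define $S'(U)\delta U$ by (LVM). This is a bounded linear map by Lemma 16. Let $(\Delta f,\Delta F)=S(U+\delta U)-S(U)$. By (19) and (1), the remainder
$$
\mathcal R(U,\delta U)=S(U+\delta U)-S(U)-S'(U)\delta U
$$
solves (20) with $A=(-K[\Delta F]\cdot\partial_p\Delta f,0,0)$. Lemmas 15 and 16 give
$$
\|\mathcal R(U,\delta U)\|\le C\sup_t\|\Delta F\|_\infty\|\Delta f\|_{H^1}\le C\|\delta U\|_V^2 .
$$
This proves differentiability.

Next let $\|H\|_V=\|\overline U-U\|_V$. We have
$$
(S'(\overline U)-S'(U))H=\mathcal R(U,\overline U-U+H)-\mathcal R(U,\overline U-U)-\mathcal R(\overline U,H).
$$
The right-hand side has norm at most $C\|H\|_V^2$, so $\|S'(\overline U)-S'(U)\|\le C\|\overline U-U\|_V$.

All densities involved are supported in a fixed compact set. On such functions, $f\mapsto\rho_f$ is bounded from $L^2$ to $L^1\cap L^2$. This gives the assertions on $\rho_f$. ∎

## 4 Optimal control problem

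### 4.1 General problem

We work in the Hilbert space $\mathcal U=L^2(0,T;H^3)\hookrightarrow V$.

**Lemma 18.** *Let $U_i\rightharpoonup U$ in $\mathcal U$, $(f_i,F_i)=S(U_i)$, and $(f,F)=S(U)$. Then $f_i\to f$ and $\rho_{f_i}\to\rho_f$ in $C([0,T];L^2)$, and $F_i\to F$ in $C([0,T];L^2_{\rm loc})$.*

*Proof.* Let $G_i$ be the field of Lemma 13 for $\Delta U=U_i-U$. For each $t$ we have $G_i(t)\rightharpoonup0$ in $H^3$, so $G_i(t)\to0$ in $L^2_{\rm loc}$ by Rellich's theorem. The derivatives $\partial_tG_i$ are bounded in $L^2(0,T;L^2)$, so this convergence is uniform in $t$. Now apply Lemma 13, whose constant is independent of $i$ by Theorem 14. ∎

**Theorem 19.** *Let $\mathcal U_{\rm ad}\subset\mathcal U$ be nonempty, closed and convex. Let $\Phi=\Phi(f,F,U)$ take values in $\mathbb R\cup\{\infty\}$ and be sequentially lower semicontinuous for the convergences in Lemma 18. Assume that $\mathcal U_{\rm ad}$ is bounded, or that $\Phi(S(U),U)\to\infty$ as $\|U\|_{\mathcal U}\to\infty$ in $\mathcal U_{\rm ad}$. Then $\Phi(S(U),U)$ attains its infimum on $\mathcal U_{\rm ad}$.*

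*Proof.* We may assume that the infimum is not $+\infty$. A minimizing sequence is then bounded, and a subsequence converges weakly to an element of $\mathcal U_{\rm ad}$. By Lemma 18 this element is a minimizer. ∎

### 4.2 An optimization problem with coils

#### 4.2.1 Formulation

As in [15], we consider $N$ fixed coils with adjustable amplitudes. Their current profiles are nonzero fields $z_j\in H^3(\mathbb R^3;\mathbb R^3)$, and $c_j=\|z_j\|_{L^2}^2$. Given a target $\rho_d\in L^2([0,T]\times\mathbb R^3)$ and $\beta\ge0$, the problem is

$$
\begin{aligned}
\min_{u\in L^2(0,T)^N}\quad&\mathcal J(u)=\frac12\|\rho_f-\rho_d\|_{L^2}^2+\frac\beta2\sum_{j=1}^Nc_j\|u_j\|_{L^2}^2\\
\text{s.t.}\quad&(f,F)=S\Big(\sum_{j=1}^Nu_jz_j\Big),\qquad|u_j|\le1\ \text{a.e.}
\end{aligned}\tag{P}
$$

In particular, the coils may be switched abruptly. By Theorem 17, $\mathcal J$ is Fréchet differentiable on $L^2(0,T)^N$, with

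$$
\mathcal J'(u)\delta u=\langle\rho_f-\rho_d,\rho_{\delta f}\rangle_{L^2}+\beta\sum_jc_j\langle u_j,\delta u_j\rangle_{L^2},\tag{21}
$$

where $\delta f$ comes from (LVM) with $\delta U=\sum_j\delta u_jz_j$.

#### 4.2.2 Existence of minimizers

**Theorem 20.** *Problem (P) has a minimizer for every $\beta\ge0$. There is $\beta_0$, depending on $T$, the initial data, the $z_j$ and $\rho_d$, such that (P) has only one local minimizer if $\beta>\beta_0$.*

*Proof.* The admissible set is weakly sequentially compact. The tracking term is weakly sequentially continuous by Lemma 18, and the cost term is weakly lower semicontinuous. This gives existence.

By Theorem 17, the derivative of the tracking term is Lipschitz on the admissible set, with a constant $C_0$ independent of $\beta$. If $\beta\min_jc_j>C_0$, then $\mathcal J$ is strictly convex on that set. ∎

#### 4.2.3 Adjoint equation

For a state $(f,F)$, the adjoint system is

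$$
\begin{aligned}
\partial_tg+\widehat p\cdot\partial_xg+K[F]\cdot\partial_pg&=4\pi\alpha\,(\widehat p\cdot h_E+\rho_f-\rho_d),\\
\partial_th_E-\operatorname{curl}h_B&=\int g\,\partial_pf\,dp,\\
\partial_th_B+\operatorname{curl}h_E&=-\int g\,\widehat p\times\partial_pf\,dp,\\
(g,h_E,h_B)(T)&=0.
\end{aligned}\tag{Ad}
$$

The factor $\alpha$ makes $g$ square integrable. It does not affect $h_E$, $h_B$, or the values of $g$ on $\operatorname{supp}f$.

**Theorem 21.** *System (Ad) has a unique mild solution in $C([0,T];\mathcal H)$. The functions $\vartheta_j(t)=\int z_j\cdot h_E(t)\,dx$ belong to $C^1([0,T])$, and*
$$
\mathcal J'(u)\delta u=\sum_j\int_0^T(\vartheta_j+\beta c_ju_j)\,\delta u_j\,dt .
$$

*Proof.* Put $y^*=(g,h_E,h_B)$ and $A^*=(4\pi\alpha(\rho_f-\rho_d),0,0)$. The right-hand side of (Ad) equals $A^*-\mathcal B^*y^*$. Its mild form is therefore
$$
y^*(t)=\int_t^T\mathcal P(t,s)\big(\mathcal B(s)^*y^*(s)-A^*(s)\big)\,ds,
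$$
which is uniquely solvable as in Lemma 16.

Let $y$ solve (20) with $A=(0,-\delta U,0)$. Fubini's theorem and $\mathcal P(t,s)^*=\mathcal P(s,t)$ give, in $L^2(0,T;\mathcal H)$,
$$
\langle y^*,\mathcal By+A\rangle=\langle\mathcal B^*y^*-A^*,y\rangle .
$$
Hence
$$
\langle\rho_f-\rho_d,\rho_{\delta f}\rangle=\langle A^*,y\rangle=-\langle y^*,A\rangle=\int_0^T\!\!\int h_E\cdot\delta U\,dx\,dt.
$$
Inserting this in (21) gives the formula for $\mathcal J'$. Finally,
$$
\vartheta_j'=\int h_B\cdot\operatorname{curl}z_j\,dx+\iint g\,z_j\cdot\partial_pf\,dp\,dx
$$
is continuous. ∎

#### 4.2.4 Optimality conditions

**Theorem 22.** *Let $\overline u$ be a local minimizer of (P), with associated functions $\vartheta_j$.*

i) *If $\beta>0$, then for almost every $t$,*
$$
\overline u_j(t)=\max\Big\{-1,\min\Big\{1,-\frac{\vartheta_j(t)}{\beta c_j}\Big\}\Big\}.
$$
*In particular, $\overline u$ has a Lipschitz representative that vanishes at $T$.*

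ii) *If $\beta=0$, then $\overline u_j=-\operatorname{sign}\vartheta_j$ almost everywhere on the set $\{\vartheta_j\ne0\}$.*

*Proof.* The admissible set is convex, so $\mathcal J'(\overline u)(u-\overline u)\ge0$ for all admissible $u$. Take $u=\overline u$, except that $u_j=\pm1$ on an arbitrary measurable set. By Theorem 21,
$$
(\vartheta_j+\beta c_j\overline u_j)(\pm1-\overline u_j)\ge0\quad\text{a.e.}
$$
Thus $\overline u_j=-1$ where the first factor is positive, and $\overline u_j=1$ where it is negative. Both formulas follow. The last assertion in i) follows from $\vartheta_j\in C^1$ and $\vartheta_j(T)=0$. ∎
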